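# A short proof that the planar auxiliary problem of minimum sum-of-squares clustering is solvable in cubic time

Claude

*Autonomous unpublished manuscript*

**Abstract** Column generation for minimum sum-of-squares clustering repeatedly asks for a cluster of least reduced cost. For $n\ge2$ entities in the plane and no branching constraints, the main theoretical result of Aloise, Hansen and Liberti reduces this auxiliary problem to at most $2n(n-1)$ regions delimited by circles, and solves it in $O(n^3)$ operations on real numbers. Earlier proofs find the regions from the intersections of the circles, which takes extra work when several circles meet at a point. We give a proof in which no intersection is computed. An optimal centroid stays away from every circle, so its region contains one of $O(n^2)$ explicit test points. The argument consists of one exchange inequality and one triangle inequality, and needs no general position. It also gives time $O(n^{s+1})$ in any fixed dimension $s\ge2$.

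**Keywords** sum-of-squares clustering, column generation, truncated quadratic functions, test points

## 1 Introduction

Minimum sum-of-squares clustering (MSSC) divides $n$ points into a prescribed number of clusters so as to minimize the total squared distance from the points to their cluster centroids. The exact method of du Merle et al. [4] has one column for each possible cluster. It generates columns by solving an auxiliary problem, which asks for a cluster of least reduced cost.

Aloise, Hansen and Liberti [1] treated this problem geometrically in the plane. Each entity defines a disc, and an optimal cluster consists of the entities whose discs contain its centroid. They bound the number of regions formed by the discs by $2n(n-1)$ and scan these regions in $O(n^3)$ time ([1], Propositions 1–2 and Algorithm 1). Their scan extends that of Drezner, Mehrez and Wesolowsky [3] for the Weber problem with limited distances. It forms four sets at each intersection of two circles, and has a separate pass for isolated and nested discs.

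More than four regions can meet at a point lying on three or more circles. Venkateshan [9] showed, for the location problem, that the scan can then fail, and repaired it with an $O(n^4)$ enumeration. Righini [7] enumerated the regions in $O(n^2\log n)$ time, degenerate intersections included. The simplest earlier argument that we know is due to Liu and Jiang [6], who study sums of truncated convex functions. They sort the intersection points along each boundary curve, walk along the curve, and keep track of the regions on its two sides. For quadratic functions this also takes $O(n^2\log n)$ time.

All these methods are designed to find every region, however thin. Our proof rests on the fact that the optimal region cannot be thin. By a one-entity exchange, an optimal centroid is farther than $r/(3n)$ from any of the circles that has radius $r$. It then suffices to place $O(n)$ equally spaced points just inside and just outside each circle. One of those placed along the circle nearest to the centroid falls in the optimal region.

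The exchange computation is the one behind Hartigan's heuristic [5]. Telgarsky and Vattani [8] showed that it separates the data from the Voronoi boundaries of a locally optimal partition. Bai et al. [2] recently combined a related margin argument with polytope approximation to describe optimal clusters compactly. The step that we have not found in the literature is the use of the nearest circle to turn the margin into a quadratic set of test points for the auxiliary problem.

Section 2 fixes the notation. Section 3 proves the planar result and then treats branching constraints. Section 4 passes to higher dimension, and Section 5 concludes with a comparison of the proofs.

## 2 The auxiliary problem revisited

Let $p_1,\dots,p_n\in\mathbb R^s$ be the positions of the entities and $\lambda_1,\dots,\lambda_n\ge0$ their dual values. For $S\subseteq\{1,\dots,n\}$ put

$$f_i(y)=\|y-p_i\|^2-\lambda_i,\qquad \phi(S)=\min_{y\in\mathbb R^s}\sum_{i\in S}f_i(y).$$

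Up to an additive constant, $\phi(S)$ is the reduced cost of the cluster $S$. The auxiliary problem, numbered (5) in [1], is therefore

$$\min_{S}\ \phi(S). \tag{1}$$

Allowing $S=\emptyset$ does not change the minimum, because $\phi(\{i\})=-\lambda_i\le0=\phi(\emptyset)$. If $S$ is non-empty and has centroid $c$, expanding the squares gives Huygens' identity

$$\sum_{i\in S}f_i(y)=\phi(S)+|S|\,\|y-c\|^2. \tag{2}$$

In particular, $\phi(S)$ can be computed in $O(n)$ time for fixed $s$. Time counts arithmetic operations, comparisons and square roots of real numbers.

An entity with $\lambda_i=0$ has $f_i\ge0$ and can be deleted. If fewer than two entities remain, a singleton with largest $\lambda_i$ is optimal. We may thus assume that $n\ge2$ and that all $\lambda_i$ are positive. Optimal clusters are then non-empty.

Let $\Gamma_i$ be the circle (the sphere, if $s>2$) with center $p_i$ and radius $r_i=\sqrt{\lambda_i}$. A *region* is a connected component of the complement of $\Gamma_1\cup\dots\cup\Gamma_n$. The set

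$$S(y)=\{i:\|y-p_i\|<r_i\}$$

is the same for all points $y$ of a region. Throughout, $\varepsilon=1/(3n)$.

## 3 An approach by test points

In this section $s=2$. We first show that an optimal centroid cannot be close to a circle.

**Proposition 1** *Let $S$ be optimal for (1), with centroid $c$. Then $S=S(c)$, and the distance from $c$ to $\Gamma_i$ exceeds $\varepsilon r_i$ for every $i$.*

*Proof* Fix $i$ and write $d=\|c-p_i\|$. Let $\tau=1$ if $i\notin S$ and $\tau=-1$ if $i\in S$. Inserting or removing $i$ cannot improve $S$, wherever the center $y$ is placed. By (2) and $|S|\le n$, this gives

$$n\|y-c\|^2+\tau f_i(y)\ge0\qquad\text{for all }y. \tag{3}$$

Take $y=(nc+\tau p_i)/(n+\tau)$, so that $\|y-c\|=d/(n+\tau)$ and $\|y-p_i\|=nd/(n+\tau)$. Then (3) reads $\tau\bigl(nd^2/(n+\tau)-r_i^2\bigr)\ge0$, that is,

$$\tau(d^2-r_i^2)\ge r_i^2/n.$$

Hence $d<r_i$ exactly when $i\in S$. Moreover, $|d-r_i|\le\varepsilon r_i$ would give $|d^2-r_i^2|<3\varepsilon r_i^2=r_i^2/n$, a contradiction. □

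Now let $U$ be a finite set of unit vectors such that

$$\text{every unit vector is at distance less than }\frac{\varepsilon}{1+\varepsilon}=\frac1{3n+1}\text{ from }U. \tag{4}$$

The vertices of a regular $11n$-gon will do, since $\pi/(11n)<2/(7n)\le1/(3n+1)$. Section 4 gives a choice of $16n$ vectors that avoids trigonometric functions. The *test points* are

$$p_i+(1\pm\varepsilon)\,r_i\,w,\qquad i=1,\dots,n,\quad w\in U. \tag{5}$$

There are $O(n^2)$ of them, and each depends on the position and dual value of a single entity.

**Proposition 2** *Let $S$ be optimal for (1), with centroid $c$. Some test point $q$ lies in the same region as $c$, and hence $S=S(q)$.*

*Proof* Let $\Gamma_j$ be a circle nearest to $c$, at distance $\delta$. Write $c=p_j+(r_j+\tau\delta)u$, where $\tau=\pm1$ and $u$ is a unit vector. Choose $w\in U$ nearest to $u$ and put $q=p_j+(1+\tau\varepsilon)r_jw$. Then

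$$c-q=\tau(\delta-\varepsilon r_j)\,u+(1+\tau\varepsilon)\,r_j\,(u-w).$$

Since $\delta>\varepsilon r_j$ by Proposition 1, the triangle inequality and (4) give

$$\|c-q\|<(\delta-\varepsilon r_j)+\varepsilon r_j=\delta .$$

So the segment from $c$ to $q$ meets no circle. □

Proposition 2 shows that the following algorithm solves (1).

**Algorithm 1**

1. For each test point $q$ that lies on no circle, compute $S(q)$ and $\phi(S(q))$.
2. Return a set of least value.

Each test point takes $O(n)$ time, so the total is $O(n^3)$. This completes the proof of the cubic bound. Concurrent, tangent, nested, isolated and coincident circles are all covered.

### 3.1 Number of subproblems

The argument above does not require counting the regions. The count serves only to recover the constant $2n(n-1)$ of [1]. It is classical (see, e.g., [10]), and we include the usual proof.

**Proposition 3** *Any $n\ge1$ circles in the plane determine at most $n^2-n+1$ bounded regions.*

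*Proof* Draw the circles one after another, skipping repetitions. The first gives two regions. For $m\ge2$, the earlier circles cut the $m$-th into at most $2(m-1)$ open arcs, an uncut circle counting as one arc. Draw these arcs one at a time.

Each arc lies in one current region and splits it into at most two. Indeed, every remaining point of that region can be joined, without meeting the arc, to one of the two thin connected strips along its sides. The total is at most $2+\sum_{m=2}^n2(m-1)=n^2-n+2$ regions, one of which is unbounded. □

We obtain the result of [1] in full.

**Theorem 1** *Let $n\ge2$, and let $p_1,\dots,p_n\in\mathbb R^2$ and $\lambda_1,\dots,\lambda_n\ge0$ be arbitrary. The number of bounded regions is at most $n^2-n+1\le2n(n-1)$. Problem (1) can be solved in $O(n^3)$ time by evaluating $\phi$ on at most $n^2-n+1$ clusters.*

*Proof* Circles of radius zero are points and do not affect the number of regions, so Proposition 3 gives the first claim. For the second, make the reduction of Section 2 and run Algorithm 1, skipping empty and repeated sets. Repetitions are detected in $O(n)$ time per test point by storing the incidence vectors in a binary trie. Distinct non-empty sets $S(q)$ come from distinct bounded regions. □

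### 3.2 Branching

Branching in [1] adds constraints of two kinds on pairs of entities. A cluster must contain both or neither entity of a *linked* pair, and at most one entity of a *separated* pair. The same proof applies, and the time stays cubic as long as the number of separated pairs is bounded.

**Proposition 4** *In the plane, with any set of linked pairs and $b$ separated pairs, a non-empty feasible cluster minimizing $\phi$ can be found in $O(2^bn^3)$ time, if one exists.*

*Proof* As in [4], merge linked entities into blocks. By (2), a block $B$ with centroid $p_B$ satisfies $\sum_{i\in B}f_i=|B|f_B$, where

$$f_B(y)=\|y-p_B\|^2-\lambda_B,\qquad \lambda_B=-\phi(B)/|B|.$$

Choose one entity from each separated pair, in all $2^b$ ways, and delete the blocks of the chosen entities. The feasible clusters are exactly the unions of blocks surviving some choice. Fix a choice that leaves at least one block.

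If at most one surviving block has $\lambda_B>0$, some single block is a best non-empty union. Otherwise discard the blocks with $\lambda_B\le0$, and let $c$ be the centroid of a best union. Inserting or removing a block $B$ gives $n\|y-c\|^2+\tau|B|f_B(y)\ge0$ for all $y$. Dividing by $|B|\ge1$ yields (3) for $f_B$. The proofs of Propositions 1 and 2 now apply to the circles of the blocks, with the same $n$, $\varepsilon$ and $U$. So Algorithm 1 finds a best union in $O(n^3)$ time. □

## 4 Generalization to higher dimension

The proofs of Propositions 1 and 2 do not use the dimension. Only the set $U$ has to change.

**Proposition 5** *For every fixed $s\ge2$, problem (1) can be solved with $O(n^s)$ test points in $O(n^{s+1})$ time.*

*Proof* Let $M=2n\lceil\sqrt{s-1}\,\rceil$ and

$$U=\{z/\|z\| : z\in\mathbb Z^s,\ \|z\|_\infty=M\}.$$

This set has $O(n^{s-1})$ elements, and exactly $16n$ when $s=2$. Given a unit vector $u$, put $x=Mu/\|u\|_\infty$ and round each coordinate to a nearest integer to obtain $z$. One coordinate of $x$ is already $\pm M$, so $\|z\|_\infty=M$ and $\|x-z\|^2\le(s-1)/4$. For $w=z/\|z\|$ we have

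$$\|x-z\|^2=(\|x\|-\|z\|)^2+\|x\|\,\|z\|\,\|u-w\|^2\ge M^2\|u-w\|^2 .$$

Thus $\|u-w\|\le1/(4n)<1/(3n+1)$, which is (4). Algorithm 1 spends $O(n)$ time on each of the $2n|U|$ test points (5). □

Polynomial solvability in fixed dimension is not new: Liu and Jiang [6] outline a recursion over the intersections of the boundary surfaces. Here the planar algorithm is used as it stands.

## 5 Conclusions

The cubic bound for the planar auxiliary problem follows from two facts. An optimal centroid keeps a margin from every circle, and the nearest circle supplies a test point in its region. The earlier proofs [1, 3, 6, 7, 9] compute the intersections of the circles and then determine which regions adjoin each intersection point or arc. That step is absent here, along with the sorting and the treatment of special configurations that it brings. The classical region count is needed only for the constant in the number of subproblems.

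The gain is in the proof and in the description of the algorithm. The methods of [6, 7] are asymptotically faster, and they enumerate all regions and so apply to other cost functions, whereas our margin depends on squared distances through (2). We have not run computational experiments and make no claim about practical speed.
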